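\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ARL}{\mathrm{ARL}_0}
\newcommand{\SADDT}{\mathrm{SADDT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\begin{document}
\begin{center}
{\Large Asymptotic Minimaxity of EWMA among Channel-wise Recursive Charts\\[3pt] for Brownian Data Streams in Steady State}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
{\em We consider charts that summarize each of $N$ independent Brownian channels by one time-homogeneous diffusion recursion, linear or not, and raise an alarm when the vector of summaries enters an arbitrary closed set. The charts are assumed to be in steady state, meaning that restarts after false alarms have a vanishing effect on the in-control law of the summaries. Suppose that a change of strength at least $\delta$ affects at most $K$ channels, where $K\to\infty$ and $K\ln(eN/K)=o(\ln\ARL)$. We prove that the minimax stationary average delay detection time (SADDT) in this class is $(c^*+o(1))\ln(\ARL)/\delta^2$, with $c^*\approx2.4554$. The hard-threshold EWMA chart attains it, and so does the ordinary multivariate EWMA chart if $N=o(\ln\ARL)$. If instead $\ARL\to\infty$ first, with $\ln N=o(\ln\ARL)$, and then $K\to\infty$, the best nonlinear recursions lower the constant by $(\Gamma+o(1))/(\ln K)^2$ for an explicit $\Gamma\approx13.45$. For a known change that is weak in every channel, the best constant is again $c^*$, and only recursions that asymptotically determine the EWMA attain it.}
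\end{quote}

\noindent{\bf Keywords:} Stationary average delay detection time; Common change; EWMA procedure; Local statistics; Minimax lower bound.

\medskip
\noindent{\bf Mathematics Subject Classification:} Primary 62L10; Secondary 60J60, 62P30

\section{Introduction}

A standard way of monitoring many data streams is to update one statistic per channel and to base the alarm on the current values. Mei (2010) adds local CUSUM statistics. Chan (2017) and Liu, Zhang and Mei (2019) transform or threshold them before adding, and Gong, Kipnis and Xie (2024) combine them by higher criticism. Wu (2019) adds local Shiryayev-Roberts (S-R) statistics. The multivariate EWMA (MEWMA) chart of Lowry et al.\ (1992) adds the squares of local EWMA statistics. All of these need much less memory than the window-based procedures of Siegmund and Yakir (2008) and Xie and Siegmund (2013). Halme and Koivunen (2026) give a recent review.

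Which statistic should each channel keep? For one channel with a known shift $\delta$ the answer is classical. The S-R procedure minimizes the SADDT for a given in-control average run length $\ARL$ (Shiryaev, 1963), and its delay is asymptotically $2\ln(\ARL)/\delta^2$. The best EWMA chart has $c^*\approx 2.4554$ in place of $2$ (Srivastava and Wu, 1993). Wu and Wu (2022) obtained the same $c^*$ for the MEWMA chart when only the signal strength is specified. They recommended this chart on the basis of simulations, with a hard threshold for sparse signals. They also mentioned, but did not analyze, the possibility of letting the weight in each channel depend on the current value of its statistic.

The available optimality results concern local statistics that are chosen in advance. Local CUSUMs are first-order optimal when the shift in an affected channel is known, both for fixed $N$ (Mei, 2010) and, with a tuned reference value, in a sparse regime with $N\to\infty$ (Chan, 2017, Theorem 3). The lower bound of Gong, Kipnis and Xie (2024) applies to rules built from given likelihood ratio statistics. We are not aware of an earlier result that optimizes over the local recursion itself.

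In this paper we carry out that optimization, jointly with the choice of the alarm region, in the Brownian model. The competitors are all charts with one diffusion recursion per channel that satisfy the steady state condition (2.4). We find that $c^*$ is a lower bound for this whole class once many channels may change. Thus the loss of the MEWMA chart is the price of keeping one such statistic per channel, and no choice of nonlinearity removes it.

Section 2 defines the class. In Section 3 we prove that EWMA charts are asymptotically minimax in it when up to $K\to\infty$ channels may change and $K\ln(eN/K)=o(\ln\ARL)$. In Section 4 we find the gain from nonlinear recursions, with its sharp constant, when $\ARL\to\infty$ before $K\to\infty$. Section 5 treats a known change that is weak in every channel. There the EWMA is essentially the only optimal recursion, and local CUSUMs have a constant of at least about $3.92$, which reverses the one-channel ranking. Section 6 discusses the scope of the results. The main information inequality is proved in the Appendix.

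\section{Channel-wise Recursive Charts}

We observe $X_t=(X_{1t},\dots,X_{Nt})^T$ with
\[
dX_t=\mu I_{[t>\nu]}\,dt+dW_t ,
\]
where $W$ is a standard Brownian motion in $\mathbb R^N$ and $\nu$ is the common change point. If the noise has a known covariance $\Sigma$, the channels are taken to be the coordinates of $\Sigma^{-1/2}X$. For a stopping time $\tau$ with $0<\ARL=E_\infty\tau<\infty$, let
\[
\SADDT(\mu)=\frac1{\ARL}\int_0^\infty E_\nu(\tau-\nu)^+\,d\nu .
\]
This is the mean delay for a distant change when the chart is restarted after each false alarm.

A {\em local recursion} for channel $i$ is an equation
\begin{equation}
dZ_{it}=\alpha_i(Z_{it})\,dt+\sigma_i(Z_{it})\,dX_{it}
\end{equation}
on an interval. Here $\alpha_i$ is measurable and locally bounded, and $\sigma_i$ is positive and locally Lipschitz. Endpoints that belong to the interval are reflecting, and the others are inaccessible. We assume that $Z_i$ has a stationary probability law in control. After the change of variable $z\mapsto\int^z dy/\sigma_i(y)$, the recursion takes the standard form
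\begin{equation}
dZ_{it}=-b_i(Z_{it})\,dt+dX_{it},
\end{equation}
apart from reflection. Its stationary density is $p_i\propto e^{-V_i}$, where $V_i'=2b_i$. No sign, monotonicity or continuity condition is imposed on $b_i$. The following are examples.

\medskip
\noindent{\bf (1) EWMA} with weight $\beta$: $b(z)=\beta z$.

\noindent{\bf (2) CUSUM} with reference value $k$: $b=k/2$ on $[0,\infty)$. The two-sided version of Crosier (1986) has $b(z)=(k/2)\,\mathrm{sgn}(z)$ on $\mathbb R$.

\noindent{\bf (3) S-R} with reference value $k$: $dR=dt+kR\,dX$, so that $b(z)=k/2-e^{-kz}/k$.

\noindent{\bf (4) Adaptive EWMA} with a state-dependent weight: $dY=\beta(Y)(dX-Y\,dt)$.

\medskip
\noindent{\bf\underline{Channel-wise chart}}: {\em Choose a local recursion for each channel, an initial law for $Z_0=(Z_{10},\dots,Z_{N0})$, independent of $W$, and a closed set $\cA$. The alarm time is $\tau=\inf\{t\ge0: Z_t\in\cA\}$.}

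\medskip
The recursions may differ between channels, and all choices may depend on $N$, on $\ARL$ and on the class of signals. Let $\Pi$ be the law with density $\prod_ip_i$. The long-run in-control law of the state of the restarted chart is
\begin{equation}
\Pi^*(dz)=\frac1{\ARL}\int_0^\infty P_\infty(Z_s\in dz,\ \tau>s)\,ds .
\end{equation}
Write $P^\mu_{Q}$ for the law under which $Z_0\sim Q$ and the drift is $\mu$ from time $0$. By the Markov property, $\SADDT(\mu)=E^\mu_{\Pi^*}\tau$. We call a sequence of charts {\em steady} if
\begin{equation}
\|\Pi^*-\Pi\|_{TV}\to0 .
\end{equation}

\noindent{\bf Remark.} Condition (2.4) formalizes the usual assumption, made also by Wu and Wu (2022), that the statistics are stationary when the change occurs. It holds for any initial law if the recursions mix in total variation within a time $s=o(\ARL)$, uniformly over starting points outside $\cA$. Indeed, by (2.3), running the recursions for a time $s$ changes $\Pi^*$ by at most $s/\ARL$.

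\medskip
We use some standard facts on one-dimensional diffusions (It\^o and McKean, 1965; Revuz and Yor, 1999, Chapter IX), and omit the index $i$ when one channel is considered. If $dX=a\,dt+dW$, then (2.2) has a unique strong solution, which is nondecreasing in $a$ and in $Z_0$. This is because its coefficients are locally Lipschitz in the in-control natural scale. Its transition law has a density and is symmetric with respect to
\[
w_a(y)=p(y)e^{2ay}.
\]
In particular, $Z$ is reversible in control. Let $p^a_s$ be the density of $Z_s$ when $Z_0\sim p$, and put
\[
D(a,s)=\int p^a_s\ln(p^a_s/p)\ \le\ a^2s/2 .
\]
This is the information that the statistic retains about a shift $a$ that began $s$ time units earlier.

\section{Minimax Property of the EWMA Chart}

Let $\delta>0$ be the reference signal strength. Throughout, we require $\ARL\ge e^L/\delta^2$ and let $L\to\infty$. For $K\le N$ put
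\[
\cM_K=\{\mu\in\mathbb R^N:\ \|\mu\|\ge\delta,\ \mu\text{ has at most $K$ nonzero coordinates}\}.
\]
The case $K=N$ allows every direction. The function
\[
c(x)=\frac{-\ln(1-x)}{x^2}=\int_0^\infty\frac{dy}{x(e^y-x)},\qquad 0<x<1,
\]
has $c''>0$ and tends to infinity at both ends. Its minimum $c^*\approx2.4554$ is attained at $x^*\approx0.7153$. Put $k^*=x^{*2}\approx0.5117$ and $y^*=-\ln(1-x^*)=k^*c^*$. Then
\[
\varphi(y)=\frac{(1-e^{-y})^2}{y}\le\frac1{c^*},
\]
with equality only at $y=y^*$.

\begin{theorem}
Let $L\to\infty$ and $K\to\infty$, with $K\le N$.

(i) Every steady sequence of channel-wise charts with $\ARL\ge e^L/\delta^2$ satisfies
\[
\sup_{\mu\in\cM_K}\SADDT(\mu)\ge(c^*-o(1))\frac{L}{\delta^2}.
\]

(ii) If $K\ln(eN/K)=o(L)$, the bound is attained by a steady sequence of hard-threshold EWMA charts, started from $\Pi$, with $\beta=(k^*+o(1))\delta^2/L$. If $N=o(L)$, the threshold can be taken to be zero, which gives the MEWMA chart.
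\end{theorem}

The proof is given after four lemmas. The class of charts is invariant under Brownian scaling, so we take $\delta=1$ in all lemmas and proofs. The letter $C$ denotes absolute constants.

The first lemma is a change of measure bound in the manner of Lai (1998). The point is that it involves only the information in the current state, although the chart is monitored continuously.

\begin{lemma}
Fix $\gamma\in(0,1)$ and consider a steady sequence of charts with $\ARL\ge e^L$. Let $\mu$ and $t$, which may depend on $L$, satisfy $\|\mu\|^2\le2$, $0<t\le5L$ and
\[
\sum_iD_i(\mu_i,s)\le(1-\gamma)L\quad\text{for all }s\le t .
\]
Then $\SADDT(\mu)\ge t\,\{1-C\gamma^{-3}\max_i\mu_i^2-o(1)\}$.
\end{lemma}

\noindent{\it Proof.} Put $M=\lceil20/\gamma\rceil$ and $\eta=t/M$. Since the transition laws have densities, $h=d\Pi^*/d\Pi$ exists. By reversibility, $h_\eta(z)=E^0_z[h(Z_\eta);\tau>\eta]$ is the $\Pi$-density of the part of (2.3) with $s\ge\eta$. Hence $h_\eta\le h$ and $\int(h-h_\eta)\,d\Pi\le\eta e^{-L}$.

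Under $P^0_\Pi$, let $H_0=h(Z_0)$ and $H_1=h(Z_\eta)I_{[\tau>\eta]}$. The function $\Psi(x)=\int_0^x(y\wedge1)\,dy$ satisfies
\[
\tfrac12(y\wedge1-x\wedge1)^2\le\Psi(y)-\Psi(x)+(x\wedge1)(x-y).
\]
By stationarity, $E\Psi(H_1)\le E\Psi(H_0)\le1$. It follows that
\begin{equation}
E^0_\Pi(H_0\wedge1-H_1\wedge1)^2\le2\int(h\wedge1)(h-h_\eta)\,d\Pi\le2\eta e^{-L}.
\end{equation}
For $0\le j<M$ define
\[
\xi_j=h(Z_{j\eta})\wedge1-\big(h(Z_{(j+1)\eta})\wedge1\big)I_{[Z\text{ avoids }\cA\text{ on }[j\eta,(j+1)\eta]]},
\qquad F_j=\Big\{\xi_j\ge\frac1{2M}\Big\}.
\]
By (3.1), $P^0_\Pi(F_j)\le8M^2\eta e^{-L}$. If $\tau\le t$, the sum of the $\xi_j$ up to the first interval in which $Z$ meets $\cA$ equals $h(Z_0)\wedge1$. Therefore
\begin{equation}
\{\tau\le t\}\subset\{h(Z_0)<1/2\}\cup\bigcup_jF_j .
\end{equation}

The event $F_j$ depends only on $Z_{j\eta}$ and on the increments of $X$ in the $j$th interval. The log-likelihood ratio of these data under $P^\mu_\Pi$ against $P^0_\Pi$ is
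\[
\ell_j=\sum_i\ln r_i(Z_{i,j\eta})+\mu^T(X_{(j+1)\eta}-X_{j\eta})-\|\mu\|^2\eta/2,
\]
where $r_i=p^{\mu_i}_{i,j\eta}/p_i$. Under $P_\Pi^\mu$ the terms are independent, and $E\ell_j\le(1-3\gamma/4)L$.

To bound the variance, put $v=\mu_i^2t$. Since $r_i$ is a conditional expectation of the likelihood ratio of the path, $\int r_i^2p_i\le e^v$. If $v\le1$, the inequality $r\ln^2r\le(r-1)^2$ gives $E^\mu_\Pi\ln^2r_i\le2v$. If $v\ge1$, the bound $E^\mu_\Pi e^{|\ln r_i|}\le e^v+1$ gives $E^\mu_\Pi\ln^2r_i\le Cv^2$. Hence $\Var(\ell_j)\le C(L+L^2\max_i\mu_i^2)$. By Chebyshev's inequality,
\[
P^\mu_\Pi(F_j)\le P^\mu_\Pi\big(\ell_j>(1-\gamma/2)L\big)+e^{(1-\gamma/2)L}P^0_\Pi(F_j)\le C\gamma^{-2}\max_i\mu_i^2+o(1).
\]
By (2.4), $\Pi(h<1/2)\to0$ and $P^\mu_{\Pi^*}(\tau\le t)\le P^\mu_\Pi(\tau\le t)+o(1)$. The result now follows from (3.2). \qed

\medskip
The second lemma is the main step. To see its meaning, imagine a noiseless statistic that climbs through consecutive stretches. In the $l$th stretch $b$ has the constant value $x_la_l$, and $V$ rises by $g_l$. This stretch has length $g_l/(2x_la_l)$, and under a shift $a_k\ge a_l$ it is crossed at speed $a_k-x_la_l$. A large shift must therefore spend time in all the stretches that serve smaller shifts. The lemma states that every local recursion, with noise and with arbitrary $b$, obeys the same constraints.

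\begin{lemma}
Fix $0<a_1<\dots<a_m$. There are constants $t_0$ and $C_0$, depending only on $m$ and $a_m$, with the following property. For every local recursion and every $t\ge t_0$, there exist $g_l\ge0$ and $x_l\in(0,1)$, $l\le m$, such that for all $k\le m$,
\begin{equation}
\sup_{s\le t}D(a_k,s)\le\sum_{l\le k}g_l+C_0\ln t,
\qquad
\sum_{l\le k}\frac{g_l}{2x_la_l(a_k-x_la_l)}\le t+1 .
\end{equation}
\end{lemma}

The proof is in the Appendix. The next lemma converts (3.3) into a delay bound by averaging over the size of the shift.

\begin{lemma}
Fix $K$, $\gamma\in(0,1/4)$, $\varepsilon>0$ and points $a_k=a_1e^{(k-1)\varepsilon}$, $k\le m$, in $[K^{-1/2},\gamma^2]$. Let $v_k\ge0$ and $B_l\ge0$ be such that $B_l/a_l^2$ is nonincreasing and
\begin{equation}
\varepsilon\sum_{k=l}^m\frac{v_k}{x(e^{(k-l)\varepsilon}-x)}\ge B_l\qquad\text{for all }l\le m,\ x\in(0,1).
\end{equation}
Suppose that
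\[
\underline c=\frac{1-e^{-2\varepsilon}}{2\varepsilon}\cdot\frac{\sum_lB_l}{\sum_kv_k}\in(0,5].
\]
Then every steady sequence of charts with $N\ge K$ and $\ARL\ge e^L$ satisfies
\[
\liminf_{L\to\infty}L^{-1}\sup_{\mu\in\cM_K}\SADDT(\mu)\ge(1-C\gamma)\,\underline c .
\]
\end{lemma}

\noindent{\it Proof.} Let $t=(1-3\gamma)\underline cL$. Apply Lemma 2 to each of the first $K$ channels, and let $\bar g_l$ be the average of their values $g_l$. Multiply the second inequality in (3.3) by $\varepsilon v_k$, sum over $k$, use (3.4), and average over the channels. This gives
\[
\sum_l\frac{B_l}{2a_l^2}\,\bar g_l\le(t+1)\,\varepsilon\sum_kv_k .
\]
Let $\lambda=\min_ka_k^{-2}\sum_{l\le k}\bar g_l$. The partial sums of $\bar g_l$ dominate those of $\lambda(1-e^{-2\varepsilon})a_l^2$. By summation by parts, the left side above is at least $\frac12\lambda(1-e^{-2\varepsilon})\sum_lB_l$. Hence $\lambda\le(t+1)/\underline c$.

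Take a minimizing $k$ and put $n=\lceil a_k^{-2}\rceil\le K$. Among the first $K$ channels, choose the $n$ with the smallest values of $\sup_{s\le t}D_i(a_k,s)$. Let $\mu$ equal $a_k$ on these channels and $0$ elsewhere. Then $1\le\|\mu\|^2\le1+\gamma^4$, so $\mu\in\cM_K$. For $s\le t$ and large $L$,
\[
\sum_iD_i(\mu_i,s)\le n(\lambda a_k^2+C_0\ln t)\le(1-\gamma)L .
\]
Since $\max_i\mu_i^2\le\gamma^4$, Lemma 1 gives the result. \qed

\medskip
For the MEWMA chart, the upper bound is in substance Theorem 2 of Wu and Wu (2022). We give a proof that also covers thresholds and nonlinear recursions, and that verifies (2.4).

Let $b$ be odd and continuously differentiable, with $\beta/2\le b'\le2\beta$. Put
\[
V(z)=2\int_0^zb,\qquad U(z)=\mathrm{sgn}(z)\sqrt{2V(z)} .
\]
Use this recursion in every channel, start from $\Pi$, and let
\begin{equation}
\tau=\inf\Big\{t\ge0:\ \sum_iU(Z_{it})^2I_{[|U(Z_{it})|\ge\vartheta]}\ge d^2\Big\},\qquad d=(1+\gamma)\sqrt{2L}.
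\end{equation}
For $b(z)=\beta z$, the variable $U(Z_{it})$ is the standardized EWMA. Then (3.5) is the hard-threshold EWMA chart, and it is the MEWMA chart if $\vartheta=0$. Let $z_a(t)$ solve $\dot z=a-b(z)$ with $z(0)=0$.

\begin{lemma}
Fix $\gamma>0$, and let $\beta L$ be bounded away from $0$ and $\infty$. Assume either that $\vartheta=0$ and $N=o(L)$, or that $\ln(eN/K)=o(\vartheta^2)$ and $K\vartheta^2=o(L)$. Then the charts (3.5) are steady, and $\ARL\ge e^L$ for large $L$. Moreover, $\SADDT(\mu)\le t+o(L)$, uniformly over $\mu\in\cM_K$ and $t$ such that
\begin{equation}
\sum_iV(z_{\mu_i}(t))\ge(1+3\gamma)^2L .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Since $\beta\le V''\le4\beta$, we have $2\beta V\le V'^2\le8\beta V$, and so $\sqrt\beta\le U'\le2\sqrt\beta$. Thus the stationary density of $U(Z_i)$ is at most twice the standard normal density.

Let $k=\min(N,\lceil d^2/\vartheta^2\rceil)$, with $k=N$ if $\vartheta=0$. The assumptions imply that $k\ge K$ for large $L$ and that $k\ln(eN/k)=o(L)$. Let $f(z)$ be the Euclidean norm of the $k$ largest values $|U(z_i)|$. Then $f\ge d$ on $\cA$ and $|\nabla f|^2\le4\beta$. Also,
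\[
\Pi(f>d-1)\le\binom Nk2^kP\big(\chi^2_k>(d-1)^2\big)\le e^{-(1+\gamma)^2L+o(L)} .
\]

Let $\cE(g,g)=\frac12\int|\nabla g|^2d\Pi$. Since $V''\ge\beta$, the Poincar\'e inequality $\Var_\Pi(g)\le(2/\beta)\cE(g,g)$ holds (Bakry, Gentil and Ledoux, 2014, Section 4.8). As $\Pi(\cA)>0$, the generator killed on $\cA$ has a bounded inverse. Hence $u(z)=E^0_z\tau$ lies in the form domain, and $\cE(u,g)=\int g\,d\Pi$ for every $g$ in that domain vanishing on $\cA$ (Fukushima, Oshima and Takeda, 2011, Section 4.4). In particular, $\cE(u,u)=\ARL$. Taking $g=1\wedge(d-f)^+$ and using the Cauchy--Schwarz inequality, we get
\[
\ARL\ge\frac{(\int g\,d\Pi)^2}{\cE(g,g)}\ge\frac{1-o(1)}{2\beta\,\Pi(f>d-1)}\ge e^L .
\]
By reversibility, $h=d\Pi^*/d\Pi=u/\ARL$. So $\Var_\Pi(h)\le2/(\beta\,\ARL)\to0$, which proves (2.4).

For the delay, let $\rho_s=\beta\sum_{i:\mu_i\ne0}(Z_{is}-z_{\mu_i}(s))^2$. Under $P^\mu_\Pi$ its drift is at most $\beta(K-\rho_s)$, and $E\rho_0\le K$. Hence $E\rho_t\le K$. Put $\bar\rho=\gamma^2L/2$, and suppose that $s\ge t$ and $\rho_s\le\bar\rho$. Since $|z_a(s)|$ increases with $s$, (3.6) and $U'\le2\sqrt\beta$ show that the statistic in (3.5) is at least
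\[
2(1+2\gamma)^2L-K\vartheta^2\ge d^2 .
\]
Therefore $\tau\le t+\zeta$, where $\zeta=\inf\{s\ge0:\rho_{t+s}\le\bar\rho\}$. For large $L$ we have $\bar\rho\ge2K$, so $e^{\beta s/2}\rho_{t+s}$, stopped at $\zeta$, is a supermartingale. This gives $E[e^{\beta\zeta/2};\zeta>0]\le K/\bar\rho\to0$, and hence $E\zeta^2=o(L^2)$. Finally,
\[
\SADDT(\mu)=E^\mu_\Pi[h(Z_0)\tau]\le t+\|h\|_{L^2(\Pi)}(E\zeta^2)^{1/2}=t+o(L). \qed
\]

\noindent{\it Proof of Theorem 1.} (i) In Lemma 3 take $v_k=1$. The function $1/(e^y-x)$ is $e^{-y}$ times a decreasing function of $y$. So the left side of (3.4) is at least
\[
\int_0^{(m-l+1)\varepsilon}\frac{dy}{x(e^y-x)}\ge\big(1-e^{-(m-l+1)\varepsilon}\big)c(x).
\]
We may thus take $B_l=(1-e^{-(m-l+1)\varepsilon})c^*$. Then $\underline c\to c^*$ as $\varepsilon\to0$ and $m\varepsilon\to\infty$. For given $\gamma$, $\varepsilon$ and $m$, the grid fits in $[K_0^{-1/2},\gamma^2]$ for some fixed $K_0$, and $\cM_{K_0}\subset\cM_K$ eventually. This proves (i).

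(ii) For $b(z)=\beta z$, the sum in (3.6) equals $\|\mu\|^2t\varphi(\beta t)$. So (3.6) holds on $\cM_K$ with $t=(1+3\gamma)^2c^*L$ and $\beta=y^*/t$. A threshold $\vartheta$ as in Lemma 4 exists because $K\ln(eN/K)=o(L)$. It remains to let $\gamma\to0$ sufficiently slowly. \qed

\section{Reducing SADDT by Nonlinear Recursions}

When $K$ is fixed, the shifts that matter lie roughly between $\delta/\sqrt K$ and $\delta$, and a nonlinear recursion can exploit the ends of this range. The next theorem determines by how much. Define
\[
c_n(x)=\frac1{n!}\int_0^\infty\frac{y^n\,dy}{x(e^y-x)}=\sum_{j\ge1}\frac{x^{j-2}}{j^{n+1}},
\]
so that $c_0=c$ and $0<c_n\le c$. From now on write $c''=c''(x^*)\approx14.519$, and put
\[
\kappa=-c_1'(x^*)\approx1.5726,\qquad \Gamma=\frac{8\pi^2\kappa^2}{c''}\approx13.45 .
\]

\begin{theorem}
There are numbers $\epsilon_K\to0$ such that the following hold for each sufficiently large fixed $K$, with $N\ge K$.

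(i) Every steady sequence of channel-wise charts with $\ARL\ge e^L/\delta^2$ satisfies
\[
\liminf_{L\to\infty}\frac{\delta^2}L\sup_{\mu\in\cM_K}\SADDT(\mu)\ge c^*-\frac{\Gamma+\epsilon_K}{(\ln K)^2}.
\]

(ii) If $\ln N=o(L)$, some steady sequence of channel-wise charts with $\ARL\ge e^L/\delta^2$ satisfies
\[
\limsup_{L\to\infty}\frac{\delta^2}L\sup_{\mu\in\cM_K}\SADDT(\mu)\le c^*-\frac{\Gamma-\epsilon_K}{(\ln K)^2}.
\]
\end{theorem}

\noindent{\it Proof.} The $O(\cdot)$ terms in this proof refer to $K\to\infty$ and do not involve $L$.

(i) We apply Lemma 3 with better weights. Put
\[
\gamma=(\ln K)^{-3},\qquad\Lambda=\tfrac12\ln K-6\ln\ln K,\qquad R=\Lambda^{1/4},\qquad\varepsilon=\Lambda^{-3}.
\]
Let $u_k=R+(k-1)\varepsilon$ run through the grid points in $[R,\Lambda]$, and let $a_k=K^{-1/2}e^{u_k}$. Then $a_k\le\gamma^2$. Take $v_k=v(u_k)$, where $v(u)=\sin^2(\pi u/\Lambda)$ on $[0,\Lambda]$ and $v(u)=0$ for $u>\Lambda$.

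For $u\in[R,\Lambda-R]$ we have
\begin{equation}
v\ge\frac{4R^2}{\Lambda^2},\qquad\frac{|v'|}v\le\frac2R,\qquad|v''|\le\frac{2\pi^2}{\Lambda^2},\qquad\frac{v'^2}v=\frac{4\pi^2}{\Lambda^2}\cos^2\frac{\pi u}\Lambda .
\end{equation}
For such $u$ and all $y\ge0$,
\[
v(u+y)=v(u)+v'(u)y+\tfrac12v''(u)y^2+O\big(y^3/(R\Lambda^2)\big).
\]
For $y\le R$ this is Taylor's formula. For $y>R$ it holds because $v'$ is Lipschitz on $[0,\infty)$ with constant $O(\Lambda^{-2})$.

Let $u=u_l\le\Lambda-R$. The kernel $1/(e^y-x)$ decreases in $y$, and $|v'|\le1$. So the left side of (3.4) is at least
\[
\int_0^\infty\frac{v(u+y)-\varepsilon}{x(e^y-x)}\,dy\ge v(u)\big\{(1-\alpha_3)c(x)+\alpha_1c_1(x)+\alpha_2c_2(x)\big\},
\]
where $\alpha_1=v'/v$, $\alpha_2=v''/v$ and $\alpha_3=C/(R\Lambda^2v)$. By (4.1), $\alpha_n=O(R^{-n})$. Since $c_1,c_2\le c$, the expression in braces is minimized near $x^*$. Expanding there, its minimum is
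\[
c^*+\alpha_1c_1(x^*)+\alpha_2c_2(x^*)-\frac{\kappa^2\alpha_1^2}{2c''}+O\big(|\alpha_1|^3+|\alpha_1\alpha_2|+\alpha_2^2+\alpha_3\big).
\]
After multiplication by $v$, the error is $O(1/(R\Lambda^2))$ by (4.1). Define
\[
B(u)=c^*v+c_1(x^*)v'+c_2(x^*)v''-\frac{\kappa^2}{2c''}\frac{v'^2}v-\frac C{R\Lambda^2}.
\]
Then (3.4) holds with $B_l=B(u_l)$ for $u_l\le\Lambda-R$, and $B_l=0$ otherwise. By (4.1), $B=c^*v\{1+O(1/R)\}$ and $B'=O(v/R)$ on $[R,\Lambda-R]$. Hence $B_l\ge0$, and $B_l/a_l^2$ is nonincreasing.

Integration gives
\[
\varepsilon\sum_lB_l=\frac\Lambda2\Big(c^*-\frac{2\pi^2\kappa^2}{c''\Lambda^2}\Big)+O(\Lambda^{-5/4}),
\qquad
\varepsilon\sum_kv_k=\frac\Lambda2+O(\Lambda^{-5/4}).
\]
Therefore $\underline c=c^*-\Gamma/(4\Lambda^2)+O(\Lambda^{-9/4})$. Since $2\Lambda\sim\ln K$, Lemma 3 proves (i).

(ii) Now let $\Lambda=\frac12\ln K+2\ln\ln K$, and fix $\omega\in(0,\pi)$. Let $\chi$ be a smooth function with compact support such that
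\[
\chi(r)=\frac{4\kappa\omega}{x^*c''}\tan\big(\omega(r+\tfrac12)\big),\qquad-1\le r\le0 .
\]
Put $\psi(u)=\chi(u/\Lambda)/\Lambda$, so that $\psi^{(n)}=O(\Lambda^{-n-1})$. Let $\tilde b$ be the odd function whose inverse has derivative $\{1+\psi(\ln w)\}/y^*$ at $w>0$. For large $K$ we have $y^*/2\le\tilde b'\le2y^*$. Let $\tilde V$ and $\tilde z_a$ correspond to $\tilde b$.

Take $a=e^u$ with $-\Lambda\le u\le0$, and put $x=\tilde b(\tilde z_a(1))/a\in(0,1)$. Substitute $\tilde b=ay$ in $1=\int_0^{\tilde z_a(1)} dz/(a-\tilde b)$ and in $\tilde V=2\int\tilde b\,dz$. We obtain
\[
y^*=\int_0^x\frac{1+\psi(u+\ln y)}{1-y}\,dy,
\qquad
\frac{y^*\tilde V(\tilde z_a(1))}{a^2}=\int_0^x2y\{1+\psi(u+\ln y)\}\,dy .
\]
The condition $c'(x^*)=0$ means that $(1-x^*)y^*=x^*/2$. So the first equation gives $x=x^*-x^*\psi(u)/2+O(\Lambda^{-2})$.

Next expand $\psi$ about $u+\ln x$ in both integrals, using
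\[
\int_0^x\frac{\ln(y/x)}{1-y}\,dy=-x^2c_1(x),\qquad\int_0^x2y\ln(y/x)\,dy=-\frac{x^2}2,\qquad xc_1'(x)=c(x)-2c_1(x).
\]
The ratio of the two equations is then
\begin{align*}
\frac{a^2}{\tilde V(\tilde z_a(1))}
&=c(x)-\psi'(u)\{c_1(x)-c(x)/2\}+O(\Lambda^{-3})\\
&=c^*+\frac{c''x^{*2}}8\psi(u)^2-\frac{\kappa x^*}2\psi'(u)+O(\Lambda^{-3})
=c^*-\frac{2\kappa^2\omega^2}{c''\Lambda^2}+O(\Lambda^{-3}),
\end{align*}
uniformly in $u$. The last step uses $\tan'=1+\tan^2$. Let $\bar c$ be the maximum of the left side over $e^{-\Lambda}\le a\le1$.

Use the recursion $b(z)=\tilde b(z/t)$, with $\beta=y^*/t$. Then $V(z_a(t))=t\tilde V(\tilde z_a(1))$. This increases with $|a|$, so it suffices to check (3.6) for $\|\mu\|=1$. The coordinates with $|\mu_i|<e^{-\Lambda}$ contribute at most $Ke^{-2\Lambda}=(\ln K)^{-4}$ to $\|\mu\|^2$. Hence (3.6) holds on $\cM_K$ with
\[
t=\frac{(1+3\gamma)^2\,\bar c\,L}{1-(\ln K)^{-4}},\qquad\gamma=(\ln K)^{-3}.
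\]
Lemma 4 gives the constant $c^*-\{(\omega/\pi)^2\Gamma+o(1)\}/(\ln K)^2$. Letting $\omega\uparrow\pi$ sufficiently slowly with $K$ proves (ii). \qed

\section{Comparison of Local Recursions for a Weak Common Change}

In Theorem 1 the loss arises because the size of the shift in a channel is unknown. When the change is spread thinly over many channels, the same constant appears even if $\mu$ is known. For an equal shift in all channels, condition (5.1) below says that $N/L\to\infty$.

Let $Y_i$ be the EWMA of channel $i$ with weight $k^*\delta^2/L$. In the joint in-control stationary state of $(Y_i,Z_i)$, put
\[
R_i^2=\Var\big(E[Y_i\mid Z_i]\big)/\Var(Y_i).
\]
Thus $R_i^2=1$ exactly when the EWMA is a function of $Z_i$.

\begin{theorem}
Let $\mu$ be given, with $\|\mu\|=\delta$, and suppose that $L\to\infty$ and
\begin{equation}
L\max_i\mu_i^2/\delta^2\to0 .
\end{equation}
Then every steady sequence of channel-wise charts with $\ARL\ge e^L/\delta^2$ satisfies
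\[
\SADDT(\mu)\ge(c^*-o(1))L/\delta^2 .
\]
The bound is attained by local EWMAs with an alarm for large $|\mu^TZ_t|$. Every steady sequence that attains it satisfies $\sum_i(\mu_i^2/\delta^2)R_i^2\to1$.
\end{theorem}

The proof rests on the fact that, for weak signals, every local recursion acts as a mixture of EWMAs. This is a form of the fluctuation-dissipation relation (Kubo, 1966; see also Dechant and Sasa, 2020). Bounding a linear functional by the Dirichlet form, as below, is familiar from Kipnis and Varadhan (1986).

\begin{lemma}
For every local recursion there is a measure $S$ on $(0,\infty)$, of mass at most one, such that in the in-control stationary state
\begin{equation}
\Var\Big(E\Big[\int_{-\infty}^0q(-u)\,dW_u\Bigm|Z_0\Big]\Big)=\int2\lambda\,\hat q(\lambda)^2\,S(d\lambda)
\end{equation}
for all $q\in L^2(0,\infty)$. Here $\hat q(\lambda)=\int_0^\infty e^{-\lambda u}q(u)\,du$. Moreover, for $a^2s\le1$,
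\begin{equation}
D(a,s)\le a^2s\int\varphi(\lambda s)\,S(d\lambda)+C(a^2s)^{3/2}.
\end{equation}
\end{lemma}

\noindent{\it Proof.} Let $-H$ be the in-control generator. It is self-adjoint on $L^2(p)$, and $\|(2H)^{1/2}g\|^2=\int g'^2p$ on its form domain. Hence $|\int g'p|\le\|(2H)^{1/2}g\|$. By the Riesz theorem,
\[
\int g'p=\langle\phi,(2H)^{1/2}g\rangle
\]
for some $\phi$ that is orthogonal to the kernel of $H$ and has $\|\phi\|\le1$. Let $S$ be the spectral measure of $\phi$.

For $f\in L^2(p)$ and $s>0$, It\^o's formula gives the martingale representation
\[
f(Z_0)=(e^{-sH}f)(Z_{-s})+\int_{-s}^0(e^{uH}f)'(Z_u)\,dW_u .
\]
If $q$ is supported in $[0,s]$, it follows that
\[
E\Big[f(Z_0)\int_{-\infty}^0q(-u)\,dW_u\Big]=\int_0^sq(u)\langle\phi,(2H)^{1/2}e^{-uH}f\rangle\,du=\langle(2H)^{1/2}\hat q(H)\phi,f\rangle .
\]
This identifies the conditional expectation and proves (5.2) for such $q$. The general case follows by continuity, since $2\lambda\hat q(\lambda)^2\le\|q\|_2^2$.

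For (5.3), let $r=p^a_s/p$. In control, $r(Z_s)=E[e^{aW_s-a^2s/2}\mid Z_s]$. By Jensen's inequality,
\[
\big\|r(Z_s)-1-aE[W_s\mid Z_s]\big\|_2\le a^2s,\qquad E|r(Z_s)-1|^3\le C(a^2s)^{3/2}.
\]
By (5.2) with $q=I_{[0,s]}$, the variance of $E[W_s\mid Z_s]$ is
\[
J(s)=2s\int\varphi(\lambda s)\,S(d\lambda).
\]
Now (5.3) follows from $r\ln r\le(r-1)+\frac12(r-1)^2+\frac12|r-1|^3$. \qed

\medskip
\noindent{\it Proof of Theorem 3.} Let $\bar S=\sum_i\mu_i^2S_i$, which has mass at most one. By (5.1) and (5.3), uniformly in $s\le5L$,
\begin{equation}
\sum_iD_i(\mu_i,s)\le s\int\varphi(\lambda s)\,\bar S(d\lambda)+o(L)\le\frac s{c^*}+o(L).
\end{equation}
Lemma 1 with $t=(1-2\gamma)c^*L$ and $\gamma\downarrow0$ gives the lower bound.

If all channels use the same EWMA, then $\mu^TZ$ is the EWMA of the single stream $\mu^TX$. So attainment follows from Lemma 4 with $N=K=1$, as in Theorem 1(ii). The chart is steady in $\mathbb R^N$ because $d\Pi^*/d\Pi$ depends only on $\mu^Tz$.

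Finally, suppose that $\SADDT(\mu)\le(c^*+o(1))L$. Fix a small $\gamma>0$ and let $t=(1+\gamma)c^*L$. The information condition of Lemma 1 must then fail for all large $L$. By (5.4), some $s\le t$ satisfies $s\int\varphi(\lambda s)\bar S(d\lambda)\ge(1-2\gamma)L$. Letting $\gamma\to0$ slowly, we obtain times $s$ with
\[
s/L\to c^*,\qquad\int c^*\varphi(\lambda s)\,\bar S(d\lambda)\to1 .
\]
The function $c^*\varphi$ equals one only at $y^*=k^*c^*$, and it vanishes at $0$ and $\infty$. Put $\beta=k^*/L$. It follows that the image of $\bar S$ under $\lambda\mapsto\lambda/\beta$ converges to the unit mass at $1$. Taking $q(u)=e^{-\beta u}$ in (5.2), we conclude that
\[
\sum_i\mu_i^2R_i^2=\int\frac{4\lambda\beta}{(\lambda+\beta)^2}\,\bar S(d\lambda)\to1 . \qed
\]

\noindent{\bf Example: Local CUSUM statistics}

Suppose that the function $g(z)=z$ is in the form domain. Then $\phi=(2H)^{1/2}g$ in the proof of Lemma 5, and
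\[
J(s)=4\,\Var(Z_0)\{1-2\varrho(s)+\varrho(2s)\},
\]
where $\varrho$ is the in-control autocorrelation of $Z$. For the CUSUM with $b=1$ we have $\Var(Z_0)=1/4$ and, by Abate and Whitt (1988),
\[
\varrho(s)=2(1-2s-s^2)\{1-\Phi(\sqrt s)\}+2\sqrt s\,(1+s)\,\Phi'(\sqrt s),
\]
where $\Phi$ is the standard normal distribution function. Another reference value only rescales time, so $e_C=\sup_sJ(s)/s$ does not depend on it. Numerical evaluation gives $e_C\approx0.510$, near $s=0.52$.

For local CUSUMs, $s/c^*$ in (5.4) can therefore be replaced by $se_C/2$. Under (5.1), every steady sequence of charts with one one-sided CUSUM per channel and $\ARL\ge e^L/\delta^2$ satisfies
\[
\SADDT(\mu)\ge(2/e_C-o(1))L/\delta^2,\qquad 2/e_C\approx3.92 .
\]
This holds for all reference values and all alarm regions. It is about $60\%$ more than the delay achieved with local EWMAs.

\section{Discussion and Conclusions}

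We have shown that the EWMA constant $c^*$ is optimal among steady channel-wise charts in two settings. One is a change of given strength in an unknown direction, with $K\to\infty$ and $K\ln(eN/K)=o(L)$. The other is a known change that is weak in every channel. In the first, one statistic must serve many sizes of shift. In the second, reversibility makes every statistic act as a mixture of EWMAs. These results give a minimax basis for the recommendation of Wu and Wu (2022), including their hard threshold. Theorem 2 also bounds what state-dependent weights can add.

The results have the following limits. They are stated in continuous time. In discrete time one real number can store many past observations in its digits, so an analogue would need a regularity condition on the update. We do not know whether the steady state condition can be removed. The lower bounds do not apply to charts that keep several statistics per channel, that keep additional global memory, or whose coordinates interact, such as the multivariate CUSUM of Crosier (1988). When $K\ln(eN/K)$ is not $o(L)$, Theorem 1(i) remains valid, but we do not claim that it is sharp. Finally, Theorem 2 is an expansion in $1/\ln K$ and should not be used as an approximation for moderate $K$. Its $\pi^2/(\ln K)^2$ form resembles the cutoff correction of Brunet and Derrida (1997) for travelling fronts.

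\section{Appendix: Proof of Lemma 2}

All integrals are over the state interval. For a law with density $f$ and survival function $G$, write $\cH(G)=\int f\ln(f/p)$. Let $G^a_s$ and $G^0$ be the survival functions of $p^a_s$ and $p$. Put $\Delta=a_m$ and $\theta=1/(\Delta^4t)$, and take $t$ so large that $\theta\le t$ and $m\theta\le1$.

\medskip
\noindent{\bf Step 1. Three properties of $p^a_s$, for $a>0$.}

(a) The function $G^a_s$ is nondecreasing in $a$ and in $s$, and $G^a_s\ge G^0$. Monotonicity in $a$ is the comparison theorem, and it gives $G^a_u\ge G^0$ for all $u$. Running both of these laws with drift $a$ for a further time $s$ gives $G^a_{s+u}\ge G^a_s$.

(b) The ratio $p^a_s/w_\Delta$ is positive and nonincreasing if $a\le\Delta$. Indeed, symmetry with respect to $w_a$ gives
\[
p^a_s(y)=w_a(y)\,E^a_y\,e^{-2aZ_s},
\]
and the expectation is nonincreasing in the starting point $y$.

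(c) With $k_a(y)=2w_a(y)^{-1}\int_{x<y}w_a(x)\,dx$, we have
\begin{equation}
\int(G^a_t-G^0)\,k_a\le t .
\end{equation}
To prove this, fix an interior point $y_0$. Let $\Theta=0$ to the left of $y_0$, and let $\Theta'(y)=2w_a(y)^{-1}\int_{y_0}^yw_a$ to the right. The generator with drift $a$ maps $\Theta$ to $(w_a\Theta')'/(2w_a)=I_{[y>y_0]}$, and reflection cannot increase $\Theta(Z)$. Since $\Theta\ge0$, It\^o's formula and Fatou's lemma give $E^a_y\Theta(Z_t)\le\Theta(y)+t$. The same inequality then holds for $\Theta\wedge A$, for any $A>0$. Integrating it against $p$ yields $\int(G^a_t-G^0)\,\Theta'I_{[\Theta<A]}\le t$. Now (7.1) follows by monotone convergence, first as $A\to\infty$ and then as $y_0$ decreases to the left endpoint.

\medskip
\noindent{\bf Step 2. The information gained between two ordered laws.}

This step is a time-integrated counterpart of the relation between transport distance and kinetic energy (Benamou and Brenier, 2000). Let $q$ be a probability density such that $q/w_\Delta$ is positive and nonincreasing. Let $G\le\tilde G$ be survival functions with finite $\cH$ and with densities $f,\tilde f\le(m+1)q$. For $0<a\le\Delta$ put
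\[
j=\tilde G-G,\qquad\ell=\int j,\qquad T=\int jk_a .
\]
We claim that if $T\le t$, then $\ell<\infty$ and
\begin{equation}
\cH(\tilde G)-\cH(G)\le\Big(2a\ell-\frac{2\ell^2}{T+\theta}\Big)^++e_t,
\qquad e_t=6+\ln\{(m+1)(1+t/\theta)\}.
\end{equation}

Define
\[
n(x)=2w_a(x)\int_{y>x}\frac{j(y)}{w_a(y)}\,dy+\theta q(x),\qquad F=\ln(n/p).
\]
By Fubini's theorem, $\int n=T+\theta$. We have $F(y)=2ay+\ln(n/w_a)(y)$. The first term of $n/w_a$ has derivative $-2j/w_a$, and the second is $e^{2(\Delta-a)y}$ times a nonincreasing function. Hence, for interior points $x\le y$,
\begin{equation}
F(y)-F(x)\le\int_x^y\psi,\qquad\text{where }\ \psi=2a-\frac{2j}n+\frac{2\Delta\theta q}n .
\end{equation}

Let $\xi\le\tilde\xi$ be the quantile coupling of $f$ and $\tilde f$, so that $P(\xi\le y<\tilde\xi)=j(y)$. The ratios $n/f$ and $n/\tilde f$ are at least $\theta/(m+1)$. Their means, under $f$ and $\tilde f$ respectively, are at most $T+\theta$. So $F(\xi)$ and $F(\tilde\xi)$ are integrable, and
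\[
EF(\tilde\xi)\ge\cH(\tilde G)+\ln\frac\theta{m+1},\qquad EF(\xi)\le\cH(G)+\ln(T+\theta).
\]
Since $j\psi\le4\Delta j-2j^2/n\le4\Delta^2n-j^2/n$, the positive part of $j\psi$ is integrable. Taking expectations in (7.3) therefore gives
\[
\cH(\tilde G)-\cH(G)-(e_t-6)\le\int j\psi .
\]
In particular $\int j\psi>-\infty$, and so $Q=\int j^2/n$ is finite. By the Cauchy--Schwarz inequality and $\theta q\le n$,
\[
\ell^2\le Q(T+\theta),\qquad\int j\psi\le2a\ell-2Q+2\Delta\sqrt{\theta Q}.
\]
If the last expression is not positive, (7.2) holds. If it is positive, then
\[
\sqrt Q\le a\sqrt{T+\theta}+\Delta\sqrt\theta\le3\Delta\sqrt t ,
\]
so $2\Delta\sqrt{\theta Q}\le6$. Then (7.2) follows from $Q\ge\ell^2/(T+\theta)$.

\medskip
\noindent{\bf Step 3. An increasing chain of laws.}

Choose $s_k\le t$ such that $D(a_k,s_k)\ge\sup_{s\le t}D(a_k,s)-1$. The laws $G^{a_k}_{s_k}$ need not be ordered, so we replace them by an ordered chain, using a lattice argument of Topkis (1978).

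Let $\cL$ be the finite lattice generated by $G^0,G^{a_1}_{s_1},\dots,G^{a_m}_{s_m}$ under pointwise maximum and minimum. Let $q$ be the average of the corresponding $m+1$ densities. By (b), $q/w_\Delta$ is positive and nonincreasing. At almost every point, the densities of $G\vee\tilde G$ and $G\wedge\tilde G$ are those of $G$ and $\tilde G$ in some order. Hence every member of $\cL$ has finite $\cH$ and a density at most $(m+1)q$, and
\begin{equation}
\cH(G\vee\tilde G)+\cH(G\wedge\tilde G)=\cH(G)+\cH(\tilde G).
\end{equation}

Put $\cL_0=\{G^0\}$ and $\cL_k=\{G\in\cL:G\le G^{a_k}_t\}$. By (a), these sets increase with $k$, and $G^{a_k}_{s_k}\in\cL_k$. We construct maximizers $G_k$ of $\cH$ over $\cL_k$ with $G^0=G_0\le G_1\le\dots\le G_m$. Given $G_{k-1}$, take any maximizer $G$ over $\cL_k$. Since $G\wedge G_{k-1}\in\cL_{k-1}$, we have $\cH(G\wedge G_{k-1})\le\cH(G_{k-1})$. By (7.4), $G_k=G\vee G_{k-1}$ is also a maximizer over $\cL_k$.

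For $l\le k$ define
\[
g_l=\{\cH(G_l)-\cH(G_{l-1})-e_t\}^+,\qquad\ell_l=\int(G_l-G_{l-1}),\qquad T_{lk}=\int(G_l-G_{l-1})k_{a_k}.
\]
Then
\[
D(a_k,s_k)\le\cH(G_k)\le\sum_{l\le k}g_l+me_t ,
\]
which gives the first inequality in (3.3).

By (7.1), $\sum_{l\le k}T_{lk}\le t$. If $g_l=0$, set $x_l=1/2$. If $g_l>0$, then (7.2) gives
\[
g_l\le2a_k\ell_l-\frac{2\ell_l^2}{T_{lk}+\theta}\qquad\text{for all }k\ge l .
\]
The case $k=l$ shows that $x_l=g_l/(2a_l\ell_l)$ lies in $(0,1)$. Rearranging, we obtain
\[
T_{lk}+\theta\ge\frac{\ell_l}{a_k-x_la_l}=\frac{g_l}{2x_la_l(a_k-x_la_l)} .
\]
Summing over $l\le k$ and using $m\theta\le1$ gives the second inequality in (3.3). \qed

\section*{References}
\begin{description}
\item[{\rm Abate, J. and Whitt, W. (1988).}] The correlation functions of RBM and M/M/1. {\em Stochastic Models} {\bf 4}, 315--359.
\item[{\rm Bakry, D., Gentil, I. and Ledoux, M. (2014).}] {\em Analysis and Geometry of Markov Diffusion Operators}. Springer, Cham.
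\item[{\rm Benamou, J.-D. and Brenier, Y. (2000).}] A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. {\em Numerische Mathematik} {\bf 84}, 375--393.
\item[{\rm Brunet, E. and Derrida, B. (1997).}] Shift in the velocity of a front due to a cutoff. {\em Physical Review E} {\bf 56}, 2597--2604.
\item[{\rm Chan, H. P. (2017).}] Optimal sequential detection in multi-stream data. {\em Annals of Statistics} {\bf 45}, 2736--2763.
\item[{\rm Crosier, R. B. (1986).}] A new two-sided cumulative sum quality control scheme. {\em Technometrics} {\bf 28}, 187--194.
\item[{\rm Crosier, R. B. (1988).}] Multivariate generalizations of cumulative sum quality-control schemes. {\em Technometrics} {\bf 30}, 291--303.
\item[{\rm Dechant, A. and Sasa, S. (2020).}] Fluctuation-response inequality out of equilibrium. {\em Proceedings of the National Academy of Sciences} {\bf 117}, 6430--6436.
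\item[{\rm Fukushima, M., Oshima, Y. and Takeda, M. (2011).}] {\em Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter, Berlin.
\item[{\rm Gong, T., Kipnis, A. and Xie, Y. (2024).}] Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
\item[{\rm Halme, T. and Koivunen, V. (2026).}] Multi-stream quickest change detection: foundations and recent advances. arXiv:2604.18008.
\item[{\rm It\^o, K. and McKean, H. P. (1965).}] {\em Diffusion Processes and Their Sample Paths}. Springer, Berlin.
\item[{\rm Kipnis, C. and Varadhan, S. R. S. (1986).}] Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. {\em Communications in Mathematical Physics} {\bf 104}, 1--19.
\item[{\rm Kubo, R. (1966).}] The fluctuation-dissipation theorem. {\em Reports on Progress in Physics} {\bf 29}, 255--284.
\item[{\rm Lai, T. L. (1998).}] Information bounds and quick detection of parameter changes in stochastic systems. {\em IEEE Transactions on Information Theory} {\bf 44}, 2917--2929.
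\item[{\rm Liu, K., Zhang, R. and Mei, Y. (2019).}] Scalable SUM-shrinkage schemes for distributed monitoring large-scale data streams. {\em Statistica Sinica} {\bf 29}, 1--22.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W. and Rigdon, S. E. (1992).}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34}, 46--53.
\item[{\rm Mei, Y. (2010).}] Efficient scalable schemes for monitoring a large number of data streams. {\em Biometrika} {\bf 97}, 419--433.
\item[{\rm Revuz, D. and Yor, M. (1999).}] {\em Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.
\item[{\rm Shiryaev, A. N. (1963).}] On optimum methods in quickest detection problems. {\em Theory of Probability and Its Applications} {\bf 8}, 22--46.
\item[{\rm Siegmund, D. and Yakir, B. (2008).}] Detecting the emergence of a signal in a noisy image. {\em Statistics and Its Interface} {\bf 1}, 3--12.
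\item[{\rm Srivastava, M. S. and Wu, Y. (1993).}] Comparison of EWMA, CUSUM and Shiryayev-Roberts procedures for detecting a shift in the mean. {\em Annals of Statistics} {\bf 21}, 645--670.
\item[{\rm Topkis, D. M. (1978).}] Minimizing a submodular function on a lattice. {\em Operations Research} {\bf 26}, 305--321.
\item[{\rm Wu, Y. (2019).}] A combined SR-CUSUM procedure for detecting common changes in panel data. {\em Communications in Statistics: Theory and Methods} {\bf 48}, 4302--4319.
\item[{\rm Wu, Y. and Wu, W. B. (2022).}] Sequential detection of common change in high-dimensional data stream. arXiv:2206.11727.
\item[{\rm Xie, Y. and Siegmund, D. (2013).}] Sequential multi-sensor change-point detection. {\em Annals of Statistics} {\bf 41}, 670--692.
\end{description}

\end{document}
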